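# Function Approximation for Stackelberg Equilibrium with a Depth-Independent Number of Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Function approximation (FA) can solve for Stackelberg extensive-form correlated equilibria by learning, at each state, a payoff frontier with $m$ knots. Ling, Kolter and Fang proved that a uniform Bellman residual of $\epsilon$ costs the leader at most $2D\epsilon$ in a game of depth $D$. Since $m$ knots can force $\epsilon=\Omega(1/m^2)$, this bound becomes vacuous at depth of order $m^2$, however well the model is trained. We show that the error caused by using few knots need not grow with depth. We introduce a loss that never exceeds the uniform residual and can always be made zero with $m$ knots. If this loss is at most $\epsilon$, the induced policy is exactly incentive compatible and loses at most $2D\epsilon+\tilde O(\min\{D,m\}/m^2)$. The hidden factors are polylogarithmic in $m$ and in the inverse of the smallest positive incentive slack. The result allows chance moves and needs the loss to be small only on average along two policies. We also give a guarantee when the threat values are learned. Finally, we show that the rate $\min\{D,m\}/m^2$ is optimal, up to logarithmic factors, among all $m$-bit summaries computed by backward induction.

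## 1 Introduction

Games that are too large to traverse are usually solved by learning a short summary of each state and acting by lookahead. In zero-sum games the summary is a single number. When a leader commits to a strategy in a general-sum game, the summary must record how much she can earn for each payoff promised to the follower. This function is the *Enforceable Payoff Frontier* (EPF). Ling, Kolter and Fang (2023) learn EPFs as piecewise linear functions with $m$ knots. Their main theorem converts a uniform residual of $\epsilon$ into an incentive compatible policy within $2D\epsilon$ of optimal.

Part of this residual cannot be trained away. A backup of frontiers with $m$ knots generally has more than $m$ knots, so something must be discarded at every state. The existing analysis charges for this once per level, and in the worst case it needs $\Omega(\sqrt{D/\zeta})$ knots to certify accuracy $\zeta$. It also needs the exact grim and altruistic values of every state, which its authors identify as their main limitation.

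In this paper we strengthen that theorem in three ways.

1. We prove its conclusion under a weaker loss, up to an additive term that stays bounded as the depth grows. For accuracy $\zeta$, zero loss is attainable with $O(\zeta^{-1}\log^3(2/(\zeta\gamma)))$ knots at any depth, where $\gamma$ is the smallest positive incentive slack (Theorem 2).
2. For games without ties, we remove the need for exact grim and altruistic values. We retain both exact incentive compatibility and the comparison with the true optimum (Theorem 3).
3. We prove a lower bound that matches our rate up to logarithmic factors. It applies to arbitrary bottom-up summaries, whether or not they use knots (Theorem 4).

## 2 Preliminaries and Notation

A game is a finite tree whose internal states belong to the leader ($\mathcal S_1$), the follower ($\mathcal S_2$), or chance. The children of $s$ form the set $\mathcal C(s)$. Follower states have at least two children, and chance selects children with fixed positive probabilities. Each leaf pays $r_1\in[0,1]$ to the leader and $r_2\in[0,1]$ to the follower. We write payoff pairs as points $(x,y)$, **with the follower's payoff first**. The height of $s$ is $D(s)$, and $D\ge1$ is the height of the root.

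A policy $\pi$ gives a distribution $\pi(\cdot\mid s)$ on $\mathcal C(s)$ at each internal state and agrees with chance at chance states. Player $i$'s expected payoff from $s$ is $R_i(s;\pi)$, and we omit $s$ at the root.

The *grim value* $\underline V$ and the *altruistic value* $\overline V$ both equal $r_2$ at leaves. Both take maxima at follower states and expectations at chance states. At leader states, $\underline V$ takes the minimum and $\overline V$ the maximum.

### 2.1 Stackelberg Extensive-Form Correlated Equilibrium

The leader recommends moves to the follower and punishes disobedience. We identify a follower move with the child $c$ to which it leads. Its *minimum required incentive* $\tau(c)$ is the largest $\underline V(c')$ over the siblings $c'$ of $c$.

**Definition 1 (SEFCE).** A policy $\pi$ is *incentive compatible* (IC) if $R_2(c;\pi)\ge\tau(c)$ whenever $s\in\mathcal S_2$ and $\pi(c\mid s)>0$. An optimal Stackelberg extensive-form correlated equilibrium (SEFCE) $\pi^*$ maximizes $R_1$ among IC policies.

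**Definition 2 (Margin).** The *slack* of a follower move $c$ is $\overline V(c)-\tau(c)$. A *tie* is a move with zero slack. The game has *margin* $\gamma\in(0,1]$ if no slack lies in $(0,\gamma)$.

Every game has a margin, with or without ties. If there is no chance and follower payoffs are multiples of $2^{-b}$, one can take $\gamma=2^{-b}$ at any depth.

### 2.2 Related Work

Backward induction on payoff frontiers is due to Letchford and Conitzer (2010) and Bošanský et al. (2017). Zhang, Cheng and Conitzer (2022a) approximate such frontiers with few pieces for planning under participation constraints. They later gave exact polynomial-time algorithms for that problem (2022b) and for SEFCE in turn-taking stochastic games (2023), by evaluating frontiers along directions. These algorithms process the entire state space. Gan and Majumdar (2025) iterate on value sets in multiplayer games, with approximate incentive constraints and a running time that grows with the effective horizon. The closest work is Ling, Kolter and Fang (2023). We know of no earlier guarantee for EPFs in which the required size is independent of depth and only polylogarithmic in $1/\gamma$.

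Several of our ingredients are classical. Judd, Yeltekin and Conklin (2003) build inner approximations from supporting points, and Rote (1992) analyzes the bisection of slopes. The fact that binding constraints only raise the follower's Pareto weight is central to recursive contracts (Marcet and Marimon 2019). We also use smoothing by a strongly concave term (Nesterov 2005), residuals weighted by policies (Munos 2007), and partial sums of the function of Takagi (1903). Mergeable summaries (Agarwal et al. 2013) likewise avoid accumulating error under unions. Our summaries must also survive averaging and incentive constraints.

## 3 Review: Learning Enforceable Payoff Frontiers

For a finite nonempty $P\subset[0,1]^2$, let $\langle P\rangle:[0,1]\to\mathbb R\cup\{-\infty\}$ be the least nonincreasing concave function lying above $P$. We call such a function $U$ a *frontier*. Its *knots* are its minimal generating set. It is finite on an interval $[0,\bar x(U)]$, and we call $\bar x(U)$ its *right end*.

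The EPF $U_s(\mu)$ is the largest leader payoff of an IC policy in the subgame at $s$ that gives the follower at least $\mu$. At a leaf it is $\langle(r_2,r_1)\rangle$. Learned frontiers $\tilde U_s$ are always taken to be exact at leaves.

**Phase 1: Backups.** The *target* at an internal state is

$$
\tilde U^{\rm target}_s(\mu)=\max\Big\{\sum_c q_c\,\tilde U_c(\mu_c)\;:\;\sum_c q_c\,\mu_c\ge\mu\Big\}.\tag{1}
$$

Here $q$ ranges over distributions on $\mathcal C(s)$, and the sums run over its support. At chance states, $q$ is the chance distribution. At follower states, each promise in the support must satisfy $\mu_c\ge\tau(c)$.

The target is again a frontier. At a leader state it is the concave envelope of the children's frontiers. At a follower state, each child is first truncated to $\mu\mapsto\tilde U_c(\max\{\mu,\tau(c)\})$. The true EPFs satisfy this recursion exactly (Bošanský et al. 2017).

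Except in Theorem 3, we follow Ling, Kolter and Fang in fixing $\bar x(\tilde U_s)=\overline V(s)$. The target then has the same right end, because a follower move that maximizes $\overline V$ has nonnegative slack.

**Phase 2: Extracting a Policy.** The policy $\tilde\pi$ starts with a promise that maximizes $\tilde U_{\rm root}$. At state $s$ with promise $\mu$, it solves (1), draws $c$ from $q$, and continues with promise $\mu_c$. Off the path of play, the leader uses the grim strategy and the follower best responds.

**Theorem 1 (Ling, Kolter and Fang 2023).** *In a game without chance, $\tilde\pi$ is IC. If $|\tilde U_s-\tilde U_s^{\rm target}|\le\epsilon$ on their common domain at every state, then $R_1(\pi^*)-R_1(\tilde\pi)\le2D\epsilon$.*

They also state an extension to chance without proof. Their predictions need not be concave or monotone. Restricting to frontiers costs only a constant, because passing to nonincreasing concave envelopes at most triples the uniform residual.

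## 4 Challenges in Deep Games

**The Uniform Residual Has a Floor.** Consider a leader state with leaves $(x,1-x^2)$ for $x=0,\frac1{2m},\frac2{2m},\dots,1$. A frontier with $m$ knots and right end $1$ is affine on at least one interval $[j/m,(j+1)/m]$. At the midpoint of that interval, the target exceeds its own chord by $1/(4m^2)$. The residual is therefore at least $1/(8m^2)$. In any game containing this state, the bound of Theorem 1 is at least $D/(4m^2)$.

**Arbitrary Errors Do Accumulate.** Suppose the leader chooses between a leaf and a chain of forced moves, and the prediction overshoots its target by $\epsilon$ at each state of the chain. The chain can then look better than the leaf while being worse by almost $(D-1)\epsilon$. This is familiar from Markov decision processes (Williams and Baird 1993). Any improvement must therefore distinguish the error of discarding knots from arbitrary prediction error.

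**Constraints Move Weights in One Direction.** Score a payoff pair by $y+\lambda x$. A binding incentive constraint ties the best score at weight $\lambda$ to a child's best score at a *larger* weight. Hence an error allowance $\Phi(\lambda)$ survives a backup whenever $\Phi$ is nonincreasing. The difficulty is to make the same allowance survive the removal of knots. We do this by giving $\Phi$ a tent-shaped bump over dyadic intervals at many scales. The score of a fixed policy is affine in $\lambda$ and cannot follow these bumps, which leaves room to discard knots at every state.

## 5 FA of EPFs with Depth-Independent Size

Fix $k=2^n$ with $n\ge1$, and let $\Lambda$ be the power of two in $[2/\gamma,4/\gamma)$. Put

$$
\ell=\log_2(k^2\Lambda),\qquad \eta=\min\Big\{\frac D{k^2},\ \frac{2\ell^2}{k}\Big\},\qquad \psi(y)=y-\frac{y^2}{2k^2}.
$$

For a frontier $U$ and a weight $\lambda\ge0$, define

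$$
W_U(\lambda)=\max_{0\le x\le\bar x(U)}\ \psi(U(x))+\lambda x .
$$

Let $x_\lambda$ be the largest maximizer, and let $y_\lambda=U(x_\lambda)$.

**Representing EPFs by Checkpoints.** We partition $[0,\Lambda]$ into *cells* as follows.

1. The first cell is $[0,k^{-2}]$.
2. Split $[k^{-2},\Lambda]$ into $\ell$ *octaves* $[u,2u]$, and split each octave into $k$ equal cells.
3. While some cell $[\alpha,\beta]$ within an octave has $y_\alpha-y_\beta>1/k$, bisect it.

The *checkpoints* of $U$ are the points $(x_\lambda,y_\lambda)$ for all cell endpoints $\lambda$, together with the point of the graph at the right end. We write $U^\circ$ for the frontier that they generate.

**Loss Functions.** We measure overshoot at the predicted knots and undershoot at the checkpoints of the target:

$$
\epsilon_s^+=\max_{(x,y)\text{ knot of }\tilde U_s}\big(y-\tilde U_s^{\rm target}(x)\big)_+,
\qquad
\epsilon_s^-=\max_{(x,y)\text{ checkpoint of }\tilde U_s^{\rm target}}\big(y-\tilde U_s(x)\big)_+ .
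$$

Both are computed by one-step lookahead, and both are at most the uniform residual at $s$.

**Guarantees.** The backup and the extracted policy are those of Section 3. In the next theorem, the sums run over the internal states visited during play.

**Theorem 2 (FA Error).** *Consider any game with margin $\gamma$, allowing chance and ties.*

*(i) For any learned frontiers with right ends $\overline V(s)$, the policy $\tilde\pi$ is IC and*

$$
R_1(\pi^*)-R_1(\tilde\pi)\ \le\ \mathbb E_{\pi^*}\sum_s\epsilon_s^-\;+\;\mathbb E_{\tilde\pi}\sum_s\epsilon_s^+\;+\;\eta .
$$

*In particular, if all losses are at most $\epsilon$, the gap is at most $2D\epsilon+\eta$.*

*(ii) Whatever the children's frontiers are, the choice $\tilde U_s=(\tilde U_s^{\rm target})^\circ$ has at most $2k\ell$ knots and gives $\epsilon_s^+=\epsilon_s^-=0$.*

Part (i) holds for every $k$, regardless of the number of predicted knots. Letting $k\to\infty$ therefore recovers Theorem 1. With $m=2k\ell$ knots, the term that training cannot remove is $O(\min\{D\ell^2/m^2,\ \ell^3/m\})$. For fixed $\gamma$, this tends to zero as $m$ grows, uniformly in $D$.

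**Remark.** With chance, $\gamma$ can be exponentially small in $D$. If violating each incentive constraint by $\xi\in(0,1]$ is acceptable, one may use the thresholds $\tau-\xi$ in (1). The payoff and size bounds of Theorem 2 then hold in every game, with $\xi$ in place of $\gamma$.

We next drop the assumption that $\underline V$ and $\overline V$ are known. In that setting, the earlier guarantee (Ling, Kolter and Fang 2023, Theorem 4) compares the policy only with its own prediction.

Let the model output a number $v(s)$, equal to $r_2$ at leaves, and a frontier with an unconstrained right end. Given a tolerance $\epsilon$, compute targets with the thresholds

$$
\tilde\tau(c)=\max_{c'\text{ sibling of }c}v(c')+2D\epsilon .
$$

In Phase 2, solve (1) at $(\mu-\epsilon)_+$ instead of $\mu$, and punish by always moving to a child with the least $v$. Say that $U$ *covers* $(x,y)$ if $U(x')\ge y-\epsilon$ for some $x'\ge x-\epsilon$.

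**Theorem 3 (FA Error with Learned Bounds).** *Suppose that the game has margin $\gamma$ and no ties, and that $D\epsilon\le\gamma/8$. Suppose also that, at every internal state:*

- *$v(s)$ is within $\epsilon$ of the grim backup of its children's values $v(c)$;*
- *the target covers every knot of $\tilde U_s$;*
- *$\tilde U_s$ covers every checkpoint of the target.*

*Then $\tilde\pi$ is exactly IC, the learned punishment deters every deviation, and*

$$
R_1(\pi^*)-R_1(\tilde\pi)\le18D\epsilon/\gamma+\eta .
$$

Ties are excluded here because the optimum can be discontinuous at a tie. If the follower chooses between the leaves $(\frac12,1)$ and $(x,0)$, the optimum falls from $1$ to $0$ as $x$ passes $\frac12$.

**Optimality of the Rate.** The *skeleton* of a game is the whole game with the leader's payoffs erased. A *$B$-bit scheme* assigns a description to every game:

- A leaf is described by its payoffs.
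- Any other game is described by its skeleton and $B$ bits. These bits are an arbitrary deterministic function of the skeleton and the children's descriptions.

The scheme must produce an IC policy. Its distribution at the root must be a function of the skeleton and the children's descriptions. Play below the root is unrestricted.

**Theorem 4 (Size of Summaries).**

*(i) Let $B\ge1$ and $D\ge6$. Every $B$-bit scheme loses $\Omega(\min\{D,B\}/B^2)$ on some game of depth at most $D$ with margin $1/4$, no ties and no chance.*

*(ii) Some scheme with $O(k\ell(\ell+\log D))$ bits loses at most $2\eta$ on every game of depth at most $D$ and margin $\gamma$.*

Thus the best achievable error with $B$ bits is $\min\{D,B\}/B^2$, up to factors polylogarithmic in $B$, $D$ and $1/\gamma$. All proofs are in the Appendix.

## 6 Conclusion

The cost of summarizing a Stackelberg subgame grows with depth only until the depth is comparable to the size of the summary. A loss evaluated at checkpoints attains this rate while preserving exact incentive compatibility. Our results concern what a small loss certifies and how many knots make zero loss possible. They do not show that a given network or optimizer reaches that loss. We have not optimized constants, and the exact logarithmic factors remain open.

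## A Proof of Theorem 2

We first count the checkpoints and show that compressing to them preserves a suitable error allowance. We then compare the predicted root value with the optimum, and the realized payoff with the prediction.

### A.1 Preliminaries

On $[0,1]$, the function $\psi$ is increasing, concave and $1$-Lipschitz. It takes values in $[0,1]$ and satisfies $y-\frac1{2k^2}\le\psi(y)\le y$. Since $\Lambda\ge2$, we have $\ell\ge2n+1$.

A cell in the octave $[u,2u]$ has *level* $j$ if its length is $u2^{-j}$. The initial cells have level $n$.

**Lemma 1.** *Every cell in an octave has level at most $3n$, and there are at most $2k\ell$ checkpoints. Each final cell $[\alpha,\beta]$ satisfies $0\le x_\beta-x_\alpha\le\omega$, where $\omega=1/(ku)$ in the octave $[u,2u]$ and $\omega=1$ for the first cell.*

*Proof.* Let $\alpha<\beta$, and put $w=x_\beta-x_\alpha$ and $d=y_\alpha-y_\beta$. Comparing the two maximizers gives

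$$
\alpha w\le\psi(y_\alpha)-\psi(y_\beta)\le\beta w .
$$

Hence $w\ge0$, $d\ge0$ and $\alpha w\le d$. A final cell in an octave has $d\le1/k$ and $\alpha\ge u$, so $w\le\omega$. For the first cell, $w\le1$ is immediate.

Now let $\alpha>0$ and $d>0$. The segment joining the two maximizers lies below the graph of $U$. Each endpoint therefore maximizes its own objective $\psi(y)+\lambda x$ on that segment. Taking directional derivatives gives

$$
\alpha w\le\psi'(y_\alpha)\,d,\qquad \psi'(y_\beta)\,d\le\beta w .
$$

Thus $\psi'(y_\beta)\le(\beta/\alpha)\psi'(y_\alpha)$, and

$$
d/k^2=\psi'(y_\beta)-\psi'(y_\alpha)\le(\beta-\alpha)/\alpha .
$$

At level $3n$ the right side is at most $k^{-3}$. Then $d\le1/k$, and the cell is not bisected.

The cells bisected at a given level have disjoint interiors, and $y_\lambda$ falls by more than $1/k$ across each. Its total fall is at most $1$, so there are at most $k-1$ such cells over all octaves. The number of checkpoints is therefore at most $k\ell+2n(k-1)+3\le2k\ell$. ∎

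This proves Theorem 2(ii), because the checkpoints lie on the graph of the target and include its right end.

### A.2 Compression Preserves Affine Lower Bounds

Define $\phi$ on $[0,\Lambda]$ by $\phi(\lambda)=\min\{\lambda,k^{-2}-\lambda\}$ on the first cell and

$$
\phi(\lambda)=\frac1{ku}\sum_{i=n}^{3n}\operatorname{dist}\big(\lambda,\;u2^{-i}\mathbb Z\big)\qquad\text{on the octave }[u,2u].
$$

It vanishes at $0$ and at the ends of every octave, so it is continuous. Let $g$ be the continuous function with $g(\Lambda)=0$, slope $-1$ on the first cell, and slope $-(2n+1)/(ku)$ on $[u,2u]$.

Set $\Phi^*=\phi+g$. On each of these intervals, $g$ falls at least as fast as $\phi$ can rise. Hence $\Phi^*$ is nonincreasing and nonnegative, and

$$
\Phi^*(0)=k^{-2}+(2n+1)\ell/k\le k^{-2}+\ell^2/k .\tag{2}
$$

From now on, $(\Phi,\rho)$ denotes either $(\Phi^*,0)$ or $(0,\frac1{2k^2})$. The two choices give the two bounds in $\eta$.

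**Lemma 2.** *Let $U$ be a frontier and let $A$ be affine. If $A\le W_U+\Phi$ on $[0,\Lambda]$, then $A\le W_{U^\circ}+\Phi+\rho$ on $[0,\Lambda]$.*

*Proof.* Fix a final cell $[\alpha,\beta]$ and let $\Delta(\lambda)=\min\{\lambda-\alpha,\beta-\lambda\}$. For a function $f$, let $\widehat f$ be the affine function that agrees with $f$ at $\alpha$ and $\beta$.

The slope of $\widehat W_U$ lies in $[x_\alpha,x_\beta]$. Both maximizers are checkpoints, so on the cell

$$
W_{U^\circ}(\lambda)\ge\max\big\{W_U(\alpha)+(\lambda-\alpha)x_\alpha,\ W_U(\beta)-(\beta-\lambda)x_\beta\big\}\ge\widehat W_U(\lambda)-\omega\Delta(\lambda).\tag{3}
$$

The last step uses Lemma 1. We claim that, on the cell,

$$
\widehat\Phi+\omega\Delta\le\Phi+\rho .\tag{4}
$$

For $\Phi=0$, this holds because $\omega\Delta\le\frac1{2k^2}$ on every cell. For $\Phi=\Phi^*$, it is an equality on the first cell. On a cell of level $j$, the function $g$ is affine, and the terms of $\phi$ behave as follows.

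- A term with $i<j$ is affine, because its kinks lie in $u2^{-i-1}\mathbb Z\subseteq u2^{-j}\mathbb Z$.
- The term with $i=j$ is present by Lemma 1 and equals $\omega\Delta$.
- A term with $i>j$ is nonnegative and vanishes at both endpoints.

This proves (4). Since $A$ is affine, the hypothesis at $\alpha$ and $\beta$ gives $A\le\widehat W_U+\widehat\Phi$ on the cell. Applying (3) and then (4) finishes the proof. ∎

### A.3 The Predicted Root Value Is Nearly Optimal

We state the next lemma for general thresholds so that it can be reused. Fix an IC policy $\pi$, and write $X_s=R_2(s;\pi)$ and $Y_s=R_1(s;\pi)$. Call a child $c$ of $s$ *used* if $\pi(c\mid s)>0$. Given numbers $\nu_s\ge0$, let $e_s=0$ at leaves and

$$
e_s=\nu_s+\sum_c\pi(c\mid s)\,e_c
$$

at internal states.

**Lemma 3.** *Let the targets be computed with thresholds $\tilde\tau\le\tau+\delta$, where $\delta\ge0$, and suppose that no target is identically $-\infty$. Suppose that at every internal state*

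$$
W_{\tilde U_s}\ge W_{(\tilde U_s^{\rm target})^\circ}-\nu_s\quad\text{on }[0,\Lambda].\tag{5}
$$

*Suppose also that every used follower move $c$ satisfies one of the following:*

*(a) $\tilde\tau(c)\le\bar x(\tilde U_c)-1/\Lambda$;*

*(b) $\tilde\tau(c)\le X_c$ and $\tilde U_c(X_c)\ge Y_c-e_c$.*

*Then $\max\tilde U_{\rm root}\ge R_1(\pi)-e_{\rm root}-\delta\Lambda-\eta$.*

*Proof.* Define the affine function

$$
A_s(\lambda)=Y_s+\lambda X_s-e_s-\tfrac1{2k^2}-\rho D(s)-\delta(\Lambda-\lambda).
$$

We show by induction on $D(s)$ that

$$
A_s\le W_{\tilde U_s}+\Phi\quad\text{on }[0,\Lambda].\tag{6}
$$

At a leaf, $W_{\tilde U_s}(\lambda)=\psi(Y_s)+\lambda X_s$, so (6) holds. Now let $s$ be internal and fix $\lambda\in[0,\Lambda]$.

*Step 1: Incentive constraints.* We find, for each used child $c$, a promise $\mu_c$ that is allowed in (1) and satisfies

$$
A_c(\lambda)\le\psi(\tilde U_c(\mu_c))+\lambda\mu_c+\Phi(\lambda).\tag{7}
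$$

If $s\notin\mathcal S_2$ or $\tilde\tau(c)\le0$, every promise is allowed, and (7) follows from (6) at $c$. In case (b), take $\mu_c=X_c$.

It remains to treat case (a) with $t=\tilde\tau(c)>0$. The function $F=\psi\circ\tilde U_c$ is concave and nonincreasing, with values in $[0,1]$ on its domain. Let $-\theta$ be its right derivative at $t$. The domain extends at least $1/\Lambda$ beyond $t$, so $0\le\theta\le\Lambda$. Moreover, $W_{\tilde U_c}(\theta)=F(t)+\theta t$.

If $\lambda\ge\theta$, then $F(x)+\lambda x$ has a maximizer with $x\ge t$, and we take it as $\mu_c$. If $\lambda<\theta$, take $\mu_c=t$. Since $\pi$ is IC, the slope of $A_c$ is $X_c+\delta\ge t$. Applying (6) at the weight $\theta$ gives

$$
A_c(\lambda)\le A_c(\theta)-(\theta-\lambda)t\le F(t)+\lambda t+\Phi(\theta)\le F(t)+\lambda t+\Phi(\lambda).
$$

The last inequality holds because $\Phi$ is nonincreasing.

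*Step 2: Averaging.* Let $q=\pi(\cdot\mid s)$. Together with the promises $\mu_c$, it is feasible in (1) at $\mu=\sum_cq_c\mu_c$. Since $\psi$ is concave and increasing, averaging (7) gives

$$
\sum_cq_cA_c(\lambda)\le\psi\big(\tilde U^{\rm target}_s(\mu)\big)+\lambda\mu+\Phi(\lambda)\le W_{\tilde U_s^{\rm target}}(\lambda)+\Phi(\lambda).
$$

*Step 3: Compression.* This holds for every $\lambda\in[0,\Lambda]$. The left side is affine, because $q$ does not depend on $\lambda$. Lemma 2 and (5) therefore give

$$
\sum_cq_cA_c\le W_{\tilde U_s}+\Phi+\rho+\nu_s .
$$

By definition, $A_s\le\sum_cq_cA_c-\rho-\nu_s$. This proves (6).

Finally, evaluate (6) at the root with $\lambda=0$ and use $\psi(y)\le y$:

$$
R_1(\pi)-e_{\rm root}-\delta\Lambda-\max\tilde U_{\rm root}\le\tfrac1{2k^2}+\rho D+\Phi(0).
$$

For the first choice of $(\Phi,\rho)$, the right side is at most $2\ell^2/k$ by (2). For the second, it is $(D+1)/(2k^2)\le D/k^2$. ∎

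### A.4 The Induced Policy Delivers Its Prediction

This step is the argument of Ling, Kolter and Fang, with the errors kept inside the expectation.

**Lemma 4.** *In the setting of Theorem 2, $\tilde\pi$ is IC and*

$$
R_1(\tilde\pi)\ge\max\tilde U_{\rm root}-\mathbb E_{\tilde\pi}\sum_s\epsilon_s^+ .
$$

*Proof.* The function $\tilde U_s^{\rm target}+\epsilon_s^+$ is concave and nonincreasing, and it lies above the knots of $\tilde U_s$. It therefore lies above $\tilde U_s$. Descending from the root, we see that every promise $\mu_s$ made by $\tilde\pi$ has finite predicted value. The chosen solution of (1) satisfies

$$
\sum_cq_c\mu_c\ge\mu_s,\qquad\sum_cq_c\tilde U_c(\mu_c)\ge\tilde U_s(\mu_s)-\epsilon_s^+ .
$$

At a leaf, finiteness means that $\mu_s\le r_2$ and $\tilde U_s(\mu_s)=r_1$. Induction from the leaves gives $R_2(s;\tilde\pi)\ge\mu_s$ and the stated bound on $R_1$. Every recommended move has $\mu_c\ge\tau(c)$, so the incentive constraints hold on the path of play. They hold off the path because the follower best responds there. ∎

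### A.5 Completing the Proof

We apply Lemma 3 with $\pi=\pi^*$, $\tilde\tau=\tau$, $\delta=0$ and $\nu_s=\epsilon_s^-$. The function $\tilde U_s+\nu_s$ is concave and nonincreasing, and it lies above all checkpoints of the target. It therefore lies above $(\tilde U_s^{\rm target})^\circ$. Since $\psi$ is increasing and $1$-Lipschitz, (5) follows. The right end is a checkpoint, so we also have

$$
\tilde U_s(\overline V(s))\ge\tilde U_s^{\rm target}(\overline V(s))-\nu_s .\tag{8}
$$

A used follower move satisfies $\tau(c)\le X_c\le\overline V(c)$. If its slack is positive, the slack is at least $\gamma\ge1/\Lambda$, and (a) holds. Otherwise $X_c=\overline V(c)$, and (b) follows from this claim:

$$
X_s=\overline V(s)\quad\Longrightarrow\quad\tilde U_s(X_s)\ge Y_s-e_s .
$$

The claim is clear at leaves. At an internal state, let $q=\pi^*(\cdot\mid s)$. Then

$$
X_s=\sum_cq_cX_c\le\sum_cq_c\overline V(c)\le\overline V(s),
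$$

so $X_s=\overline V(s)$ forces $X_c=\overline V(c)$ for every used child. The distribution $q$ and the promises $X_c$ are feasible in (1) at $X_s$. By induction, $\tilde U_s^{\rm target}(X_s)\ge Y_s-\sum_cq_ce_c$, and (8) completes the claim.

Lemma 3 now gives

$$
\max\tilde U_{\rm root}\ge R_1(\pi^*)-\mathbb E_{\pi^*}\sum_s\epsilon_s^--\eta .
$$

Combining this with Lemma 4 proves Theorem 2(i). ∎

For the Remark, take $\tilde\tau=\tau-\xi$ and $\Lambda\in[2/\xi,4/\xi)$. Every used follower move then satisfies (a). The proof of Lemma 4 gives the same bound on $R_1$, and gives $R_2(c;\tilde\pi)\ge\tau(c)-\xi$ for every recommended move.

## B Proof of Theorem 3

**Thresholds.** Minima, maxima and expectations are nonexpansive, so $|v(s)-\underline V(s)|\le D(s)\epsilon$. Hence

$$
\tau+D\epsilon\le\tilde\tau\le\tau+3D\epsilon .
$$

The same induction shows that a leader who always moves to a child with the least $v$ holds the follower to at most $v(s)+D(s)\epsilon$ from $s$.

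**Right Ends.** We show by induction that $\bar x(\tilde U_s)\ge\overline V(s)-D(s)\epsilon$. This holds at leaves. Suppose that it holds at the children of $s$. There are no ties, so any follower move $c$ at $s$ with nonnegative slack satisfies

$$
\bar x(\tilde U_c)-\tilde\tau(c)\ge\gamma-4D\epsilon\ge\gamma/2\ge1/\Lambda .\tag{9}
$$

In particular, a move that maximizes $\overline V$ may be promised its right end. For every type of state, the target's right end is thus at least $\overline V(s)-(D(s)-1)\epsilon$. The corresponding checkpoint is covered by $\tilde U_s$, which completes the induction.

**Predicted Value.** The set of points covered by a frontier is convex and is closed under decreasing either coordinate. Hence $\tilde U_s$ covers the whole graph of $(\tilde U_s^{\rm target})^\circ$, and (5) holds with $\nu_s=(1+\Lambda)\epsilon$. By (9), every follower move used by $\pi^*$ satisfies (a). Lemma 3 with $\delta=3D\epsilon$ gives

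$$
\max\tilde U_{\rm root}\ge R_1(\pi^*)-(1+4\Lambda)D\epsilon-\eta .
$$

**Realized Payoffs.** In the same way, the target covers the whole graph of $\tilde U_s$. Therefore

$$
\tilde U_s^{\rm target}\big((\mu-\epsilon)_+\big)\ge\tilde U_s(\mu)-\epsilon .
$$

The induction in Lemma 4 now gives, at each reached state,

$$
R_2(s;\tilde\pi)\ge\mu_s-D(s)\epsilon,\qquad R_1(s;\tilde\pi)\ge\tilde U_s(\mu_s)-D(s)\epsilon .
$$

A recommended move $c$ thus pays the follower at least $\tilde\tau(c)-D\epsilon=\max_{c'}v(c')+D\epsilon$. This is at least $\tau(c)$. It is also at least what any deviation earns against the learned punishment. The leader's total loss is at most $(2+4\Lambda)D\epsilon+\eta\le18D\epsilon/\gamma+\eta$. ∎

## C Proof of Theorem 4

For the lower bound, we maintain pairs of games that the scheme cannot distinguish. Each round hides one new bit in each of $2B$ pairs. The scheme must forget at least half of these bits, and each forgotten bit adds to the gap within its pair.

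### C.1 Preliminaries

Put $M=2B$, $T=\min\{M,\lfloor(D-2)/4\rfloor\}$ and $\kappa=1/(64M^2)$. For $0\le j\le4M$, define

$$
x_j=\frac j{4M},\qquad h_t(j)=\frac12+\kappa(t-2j^2),\qquad P_t(j)=(x_j,h_t(j)).
$$

For $0\le t\le T+1$, these points lie in $[0,1]^2$. Taking first and second differences gives the following test.

> (∗) A polygon through points $P_{t_i}(i)$ with consecutive indices $i$ is decreasing and concave if $t_{i+1}-t_i\le1$ and $t_{i-1}-2t_i+t_{i+1}\le4$ throughout.

Write $U_G$ for the true EPF of a game $G$, and $\mathrm{Lead}(\cdots)$ for a leader state with the listed children.

Let $N$ be a game with $\underline V=0$ and $\overline V=1$, and let $M\le j\le3M$. In the game $\mathrm{Cut}_j(N)$, the follower chooses between $N$ and the leaf $(x_j,0)$. Its EPF is $\mu\mapsto U_N(\max\{\mu,x_j\})$. Its two moves have slacks $1-x_j$ and $x_j$, both at least $1/4$. All follower states below have this form, so all our games have margin $1/4$ and no ties.

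Let

$$
F_{t,j}=\big\langle P_t(j),\,P_{t+1}(j+1),\dots,P_{t+1}(4M)\big\rangle ,
$$

whose maximum is $h_t(j)$. A *$(t,j)$-pair with gap $g$* consists of two games $G^-$ and $G^+$ that have the same description, have $\overline V=1$, and satisfy

$$
U_{G^-}\le F_{t,j},\qquad U_{G^+}(x_j)\ge h_t(j)+g .
$$

For each $t\le T$, we construct a $(t,j)$-pair of depth at most $4t+1$ for every $j\in J_t=\{2M+1-t,\dots,3M-t\}$. For $t=0$, both games are $\mathrm{Lead}(P_0(j),(1,0))$ and the gap is $0$.

### C.2 One Round of Amplification

Let $t<T$, and suppose that we have pairs $G_j^\pm$ with gaps $g_j$ for $j\in J_t$.

**Inserting a Bit.** For $b\in\{0,1\}$, let $Q_{j,b}$ be the point with abscissa $0$ on the line through $P_t(j)$ and $P_{t+1+b}(j-1)$. Its height is $\frac12+\kappa(t+2j^2+j(b-1))$, which lies in $[0,1]$. Define

$$
S_{j,b}^\pm=\mathrm{Cut}_{j-1}\big(\mathrm{Lead}(G_j^\pm,Q_{j,b})\big).
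$$

For fixed $j$ and $b$, these two games have the same description. Their skeleton does not depend on $b$.

Playing the leaf $Q_{j,b}$ with probability $1/j$ shows that

$$
U_{S_{j,b}^+}(x_{j-1})\ge h_{t+1+b}(j-1)+(1-1/j)g_j .\tag{10}
$$

Next, consider the polygon through

$$
Q_{j,b},\ P_{t+1+b}(j-1),\ P_t(j),\ P_{t+1}(j+1),\ \dots,\ P_{t+1}(4M).
$$

Its first three points are collinear, so it is decreasing and concave by (∗). It lies above both $Q_{j,b}$ and $F_{t,j}$. Truncating it at $x_{j-1}$ gives

$$
U_{S_{j,b}^-}\le\big\langle P_{t+1+b}(j-1),\,P_{t+1}(j),\dots,P_{t+1}(4M)\big\rangle .\tag{11}
$$

In particular, $S_{j,0}^\pm$ is a $(t+1,j-1)$-pair with gap $(1-1/j)g_j$.

**Forgetting Bits.** For $\mathbf b\in\{0,1\}^{J_t}$, let $N^\pm(\mathbf b)$ be the leader state whose children are the leaf $(0,0)$ and the games $S^\pm_{j,b_j}$ for $j\in J_t$. The games $N^-(\mathbf b)$ and $N^+(\mathbf b)$ have the same description, and the skeleton does not depend on $\mathbf b$.

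By the pigeonhole principle, some set $Z$ of at least $2^{M-B}$ vectors yields a single description. Hence at least $M-B=M/2$ coordinates are not constant on $Z$. For each such coordinate $j$, choose $\mathbf b,\mathbf b'\in Z$ with $b_j=0$ and $b'_j=1$. The games

$$
\mathrm{Cut}_{j-1}(N^-(\mathbf b))\qquad\text{and}\qquad\mathrm{Cut}_{j-1}(N^+(\mathbf b'))
$$

have the same description.

By (∗), the polygon through $P_{t+1}(j-1)$ and all the points $P_{t+2}(i)$ with $i\ne j-1$ is decreasing and concave. By (11) and $b_j=0$, it lies above the EPF of every child of $N^-(\mathbf b)$. The EPF of the first game is therefore at most $F_{t+1,j-1}$. Applying (10) to the second game shows that the two form a $(t+1,j-1)$-pair with gap $(1-1/j)g_j+\kappa$.

For each remaining coordinate, we use the pair $S_{j,0}^\pm$. The depth has grown by at most $4$.

### C.3 Completing the Lower Bound

Multiplying a gap by $1-1/j$ while lowering its index to $j-1$ preserves the ratio of gap to index. Each round therefore increases $\sum_jg_j/j$ by at least $(M/2)\cdot\kappa/(3M)=\kappa/6$.

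After $T$ rounds there are $M$ pairs, all with index greater than $M$. One of them, say $G^\pm$, has gap at least $T\kappa/6$. The optimal leader payoff in $G^+$ exceeds that in $G^-$ by at least this amount.

The scheme uses the same root distribution in $\mathrm{Lead}(G^-,G^+)$ and in $\mathrm{Lead}(G^+,G^-)$. In one of these games it enters $G^-$ with probability at least $1/2$. Its policy is IC, so it loses at least

$$
\frac{T\kappa}{12}=\frac{T}{3072\,B^2}=\Omega\Big(\frac{\min\{D,B\}}{B^2}\Big).
$$

The depth is at most $4T+2\le D$. This proves (i).

### C.4 The Upper Bound

Let $p=\lceil\log_2(Dk^2(1+\Lambda))\rceil$. At each state, compute the checkpoints of the target and round their coordinates down to multiples of $2^{-p}$. The one exception is the abscissa of the right end, which stays at $\overline V(s)$. Let $\tilde U_s$ be the frontier generated by the rounded points. The skeleton determines $\overline V$ and $\tau$, so this is a scheme with $O(k\ell p)=O(k\ell(\ell+\log D))$ bits.

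Rounding down keeps $\epsilon_s^+=0$. Inequalities (5) and (8) hold with $\nu_s=(1+\Lambda)2^{-p}$, and these are the only properties of $\nu_s$ used in Section A.5. The policy is therefore IC and loses at most

$$
\eta+D(1+\Lambda)2^{-p}\le\eta+k^{-2}\le2\eta .
$$

This proves (ii). ∎
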